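\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\faq}{\textsf{FAQ}}
\newcommand{\faqai}{\textsf{FAQ-AI}}
\newcommand{\panda}{\textsf{PANDA}}
\newcommand{\smfw}{\textsf{smfw}_\ell}
\newcommand{\ssmfw}{\textsf{\#smfw}_\ell}
\newcommand{\ed}{\textsf{ED}}
\newcommand{\td}{\textsf{TD}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\V}{\mathcal V}
\newcommand{\Es}{\mathcal E_s}
\newcommand{\El}{\mathcal E_\ell}
\newcommand{\Ef}{\mathcal E_{\mathrm{fin}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Submodular Width Bounds for\\ Aggregate Queries with Additive Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

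\begin{document}
\maketitle

\begin{abstract}
Abo Khamis, Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich showed that a fixed functional aggregate query $Q$ with additive inequalities can be answered in time $\tilde O(N^{w}+|Q|)$ over any commutative semiring with unit-cost operations. Here $N$ is the input size, $|Q|$ is the number of answers (including any whose aggregate is zero), and $w$ is the relaxed \#-submodular width. Over the Boolean semiring, the relaxed submodular width suffices. Their proof modifies the \panda{} algorithm and depends on its construction of proof sequences for Shannon inequalities.

We give a short, self-contained proof of both bounds. We close a family of append-only lists under one projection rule and one join rule. The lists in which the projections of a join tuple end up define a polymatroid for that tuple, and this gives the Boolean bound. The general bound follows from the same construction, because a maximum of polymatroids that agree inside the input relations is a relaxed polymatroid. The proof uses no proof sequences, linear programming duality or recursive partitioning, and it loses only a polylogarithmic factor.
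\end{abstract}

\section{Introduction}

This article concerns functional aggregate queries with additive inequalities (\faqai), introduced by Abo Khamis et al.~\cite{faqai}. Their main theorem bounds the time to answer such a query by a variant of the submodular width.

A width of this kind promises a good tree decomposition for every polymatroid, so a proof has to connect polymatroids to data. Earlier proofs either pass to the dual linear program, or split the database recursively until each piece is described by a polymatroid. We instead attach a polymatroid to each \emph{single tuple} of the join. These polymatroids occur only in the analysis.

\subsection{A motivating example}

\begin{example}
The following query from~\cite{faqai} is over relations of size at most $N$:
\[ Q()\leftarrow R(a,b)\wedge S(b,c)\wedge T(c,d)\wedge a\le d. \]
Take a tuple $(a,b,c,d)$ of the join, and let $D$ be the degree of $b$ in $S$. Then $b$ lies in a list of length at most $N/D$, that of all values of degree at least $D$. Hence $(b,c,d)$ lies in a list of length at most $N^2/D$. Also, $(a,b,c)$ lies in a list of length at most $ND$, obtained by joining each tuple of $R$ with its first $D$ matches in $S$. One of the last two bounds is at most $N^{3/2}$.

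The bounds for $abc$, $b$, $ab$ and $bc$ satisfy $ND\cdot (N/D)=N\cdot N$. On a logarithmic scale this is an instance of submodularity. Our algorithm builds all short lists of this kind, so that all instances hold at once, up to a small error.\qed
\end{example}

\subsection{The \faqai{} problem}\label{sec:problem}

Let $\V=[n]$ index the variables. For a tuple $\bm x$, we write $\bm x_K$ for its projection onto $K\subseteq\V$. Let $(\bm D,\oplus,\otimes,\bm 0,\bm 1)$ be a commutative semiring.

\begin{definition}[\faqai~\cite{faqai}]
A query has free variables $F\subseteq \V$ and two multisets of subsets of $\V$: the \emph{skeleton} edges $\Es$ and the \emph{ligaments} $\El$. The input supplies a $\bm D$-valued factor $R_K(\bm x_K)$ for each $K\in\Es$, and a real function $\theta^S_v(x_v)$ for each $v\in S\in\El$. The task is to compute
\begin{equation}\label{eq:query}
Q(\bm x_F)=\bigoplus_{\bm x_{\V\setminus F}}\val(\bm x),\qquad
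\val(\bm x):=\bigotimes_{K\in\Es}R_K(\bm x_K)\otimes\bigotimes_{S\in\El}\bm 1_{\sum_{v\in S}\theta^S_v(x_v)\le 0}.
\end{equation}
\end{definition}

Let $\Ef\subseteq\Es$ consist of the edges whose factors have finite support. These factors are given as tables of at most $N$ rows. As in~\cite{faqai}, the edges of $\Ef$ cover $\V$, the query is fixed, and $\tilde O$ hides a factor polylogarithmic in $N$. Semiring operations, comparisons and real additions take constant time, as do evaluations of the $\theta^S_v$ and of the other factors.

A \emph{witness} is a tuple $\bm x$ over $\V$ that satisfies all inequalities and has $R_K(\bm x_K)\ne\bm 0$ for all $K\in\Es$. Its projection $\bm x_F$ is an \emph{answer}. The output lists the answers with their values, and $|Q|$ is their number. If $F=\emptyset$, then $|Q|\le1$. If sums and products of nonzero elements are nonzero, as in the Boolean, counting and tropical semirings, then $|Q|$ is the size of the support of $Q$. In other semirings an answer can have value $\bm 0$. Appendix~\ref{app:output} shows that a bound valid for all semirings, here or in~\cite{faqai}, cannot use the support size in place of $|Q|$.

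\subsection{Our contributions}

The running times below are due to~\cite{faqai}. What we contribute is their proof. The widths are defined in Section~\ref{sec:prelim}.

\paragraph*{One polymatroid per tuple}
We compute a single fixpoint of simple insertion rules. A counting argument bounds its size (Lemma~\ref{lem:size}). Applying two of the rules to one degree shows that it gives every join tuple a polymatroid (Lemmas~\ref{lem:levels} and~\ref{lem:poly}). These three lemmas take the place of \panda.

\paragraph*{Answering \faqai{} over the Boolean semiring}
The definition of the width, applied to each tuple's polymatroid, gives time $\tilde O(N^{\smfw(Q)}+|Q|)$. This is Theorem~\ref{thm:boolean}, which is Theorem~3.12 of~\cite{faqai}.

\paragraph*{Answering \faqai{} over an arbitrary semiring}
We group the tuples by the values of their polymatroids inside the input relations, and take the pointwise maximum in each group. This gives time $\tilde O(N^{\ssmfw(Q)}+|Q|)$ over any commutative semiring. This is Theorem~\ref{thm:main}, which is the main result (Theorem~3.19) of~\cite{faqai}. The case without ligaments is their Theorem~3.15 on ordinary \faq{} queries.

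\subsection{Related work}

The only earlier proof of the semiring bound that we know is the original one. It builds on \panda~\cite{panda}, which needs disjunctive Datalog rules, a duality argument that yields Shannon-flow inequalities, a construction of proof sequences, and a repair step for joins that grow too large. The proof in~\cite{faqai} then inspects that construction and carries filter relations through the recursion to keep its branches disjoint. \textsf{PANDAExpress}~\cite{express} simplifies \panda{} but still works from Shannon-flow inequalities and their proofs. For conjunctive queries its overhead is a single logarithm, which is much smaller than ours.

A second line of work starts with Marx~\cite{marx} and Berkholz and Schweikardt~\cite{bs}. Its simplest members are the recent algorithms Jaguar~\cite{jaguar} and Guanaco~\cite{guanaco} of Abo Khamis and Chen. They answer conjunctive queries with exponent $\textsf{subw}+\epsilon$, for any $\epsilon>0$. Guanaco alternates joins with a recursive routine that restores consistency and uniformity, and bounds that recursion by a potential function. Neither result gives a polylogarithmic overhead or covers counting. Our construction obtains both, and needs no consistency, uniformity or potential function. Two devices in our analysis come from Marx~\cite{marx}: capping a set function at the size budget, and adding a concave quadratic in $|X|$ to absorb errors in submodularity.

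Our two rules imitate the two halves of the Kolmogorov--Levin proof of symmetry of information~\cite{zl}. There, a pair is described by its position among the enumerated extensions of its first component, and a component with many extensions has a short description. Romashchenko, Shen and Vereshchagin~\cite{rsv} relate inequalities for Kolmogorov complexity to combinatorial statements about finite sets. The levels defined below serve as an efficiently computable substitute for that complexity.

Our grouping of tuples resembles the degree classes of Joglekar and R\'e~\cite{jr}, but it also reflects degrees in derived lists. Bringmann and Gorbachev~\cite{bg} show that the width obtained from input degrees alone can exceed the \#-submodular width.

Lemma~\ref{lem:eval} is standard, and we prove it for completeness. It combines Yannakakis' algorithm~\cite{yannakakis,bdg} with the binary splitting behind range trees. The use of range searching across adjacent bags is from~\cite{faqai}, and the factorization of inequality joins by binary splitting appears in~\cite{tgr}.

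\section{Preliminaries}\label{sec:prelim}

We recall the definitions of~\cite{faqai}.

\subsection{Relaxed tree decompositions}

\begin{definition}
A \emph{relaxed tree decomposition} is a tree $T$ with a bag $\chi(t)\subseteq\V$ at each node, such that:
\begin{itemize}
\item[(a)] the nodes whose bags contain a given variable form a subtree;
\item[(b)] each skeleton edge lies in a bag;
\item[(c)] each ligament lies in the union of two adjacent bags.
\end{itemize}
It is \emph{$F$-connex} if the bags of some connected, possibly empty, set $V'$ of nodes have union $F$.
\end{definition}

The widths depend on a decomposition only through its set of bags. We therefore fix a finite family $\td$ of relaxed $F$-connex decompositions, one for each set of bags that occurs. It is nonempty, since two adjacent bags $F$ and $\V$ qualify.

\subsection{Polymatroids and widths}

A \emph{polymatroid} is a monotone function $g:2^\V\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$ and
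\begin{equation}\label{eq:submod}
g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)
\end{equation}
for all $X,Y\subseteq\V$. Call a subset of an edge of $\Ef$ a \emph{face}. A \emph{relaxed polymatroid} is defined in the same way, but~\eqref{eq:submod} is required only when $X\cap Y$ is a face. The two classes are denoted by $\Gamma_n$ and $\Gamma_{n|\Ef}$. Let $\ed$ be the set of functions with $g(K)\le1$ for all $K\in\Ef$. The \emph{relaxed submodular} and \emph{relaxed \#-submodular} widths are
\begin{align}
\smfw(Q)&:=\max_{g\in\ed\cap\Gamma_n}\ \min_{(T,\chi)\in\td}\ \max_{t\in V(T)}g(\chi(t)),\label{eq:smfw}\\
\ssmfw(Q)&:=\max_{g\in\ed\cap\Gamma_{n|\Ef}}\ \min_{(T,\chi)\in\td}\ \max_{t\in V(T)}g(\chi(t)).\label{eq:ssmfw}
\end{align}
Both are at most $n$, because $g(\V)\le\sum_v g(\{v\})\le n$. Both are rational, being maxima of finitely many rational linear programs. The widths and the family $\td$ are constants of the query.

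\section{Saturated lists and relaxed polymatroids}

\subsection{Evaluation over one tree decomposition}

For a set $W$ of tuples over $\V$, let $Q_W$ be the query~\eqref{eq:query} with the sum restricted to $\bm x\in W$.

\begin{lemma}\label{lem:eval}
Let $(T,\chi)\in\td$. For each node $t$, let $P_t$ be a table over $\chi(t)$ with at most $B$ tuples, where $N\le B\le N^{O(1)}$. Let $W$ be the join of these tables. Then $Q_W$ can be computed in time $\tilde O(B+|Q|)$, and $|W|$ in time $\tilde O(B)$.
\end{lemma}

\begin{proof}
If $V'$ is empty, attach a node with an empty bag whose table holds the empty tuple, and let $V'$ consist of this node. Root $T$ in $V'$. Assign each skeleton factor to one bag containing its edge. Delete each tuple on which an assigned factor vanishes, and weight the others by the product of the assigned factors.

We first turn the inequalities into equalities. Assign each ligament $S$ to a tree edge $st$ that covers it. Splitting its sum, write the inequality as $a(\bm u)\le b(\bm v)$ with $\bm u\in P_s$ and $\bm v\in P_t$. Sort all the entries $a(\bm u)$ and $b(\bm v)$ together, putting $a$-entries first in ties, and write their positions with $\lambda=O(\log B)$ bits. The inequality holds exactly when, for some $p_S\in[\lambda]$, the two positions share their first $p_S-1$ bits and the next bit is $0$ for $\bm u$ and $1$ for $\bm v$. Such a $p_S$ is unique.

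Treat each of the $\lambda^{|\El|}$ vectors $(p_S)_S$ separately, on a fresh copy of the tables. Delete the tuples with a wrong bit at some $p_S$. Call tuples at adjacent nodes \emph{partners} if they agree on their common variables, and on the first $p_S-1$ bits for each $S$ assigned to that tree edge. Thus partners are tuples with equal keys. A \emph{selection} picks one tuple per node, with partners at adjacent nodes. By property (a), the selections for all vectors together correspond bijectively to the witnesses in $W$. The weights of a selection multiply to the value of its witness.

Process the non-root nodes $t$ from the leaves up, and let $s$ be the parent of $t$. Group $P_t$ by key, and delete the tuples of $P_s$ that have no partner in $P_t$. If $t\notin V'$, also sum the weights in each group, and multiply the weight of each tuple of $P_s$ by the sum for its partners. This takes time $\tilde O(B)$.

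Every remaining tuple now has a partner in each child. So we can list the selections on $V'$ from the root down without dead ends, and each extends to a full selection. They give distinct answers, because the bags of $V'$ have union $F$. Hence there are at most $|Q|$ of them. By distributivity, the product of the current weights of such a selection is the total value of its extensions. Adding these products into a search tree indexed by $\bm x_F$, over all vectors, gives $Q_W$.

To compute $|W|$, run the same procedure over the natural numbers with no factors, no ligaments and $V'=F=\emptyset$. All counts have $O(\log N)$ bits.
\end{proof}

\subsection{Saturation}\label{sec:saturation}

Let $w$ be either of the widths~\eqref{eq:smfw} and~\eqref{eq:ssmfw}. Put
\[
L:=\lceil\log_2N\rceil^4,\qquad m:=\lceil\log_LN\rceil+1,\qquad M:=\lfloor w(m+2n^2)\rfloor .
\]
Then $M=O(\log N)$ and $L^M\le N^wL^{2w(n^2+1)}=\tilde O(N^w)$. Also $w\ge1$, as is seen from the polymatroid equal to $1$ on all nonempty sets, and so $M\ge m$.

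For each $X\subseteq\V$ and each \emph{level} $i\in\{0,\dots,M\}$ we keep a list $A^i_X$ of tuples over $X$. The lists start empty. Inserting a tuple appends it unless it is already in that list, and nothing is ever removed. For $Z\subseteq Y$, the \emph{extensions} in $A^j_Y$ of a tuple $\bm z$ over $Z$ are the entries $\bm v$ with $\bm v_Z=\bm z$, taken in list order. The rules are as follows.

\begin{description}
\item[Input.] If $R_K(\bm u)\neq\bm 0$, insert $\bm u$ into $A^m_K$.
\item[Project.] If a tuple $\bm z$ over $Z$ has at least $L^d$ extensions in $A^j_Y$, insert $\bm z$ into $A_Z^{j-d+1}$.
\item[Join.] If $\bm u\in A^i_X$, and $\bm v$ is among the first $L^d$ extensions of $\bm u_{X\cap Y}$ in $A^j_Y$, insert $\bm u\bowtie\bm v$ into $A^{i+d+1}_{X\cup Y}$.
\end{description}

There is an Input rule for each $K\in\Ef$, a Project rule for each $Z\subseteq Y\subseteq\V$ and integers $0\le d\le j$, and a Join rule for each $X,Y\subseteq\V$ and integers $i,j,d\ge0$. Rules that name a level above $M$ are omitted. This leaves $O(\log^3N)$ rules. Since $N$ is only an upper bound on the table sizes, we may take it larger than a constant of the query, so that \emph{there are at most $L$ rules}.

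A \emph{firing} is a rule together with a choice of $\bm u$, $\bm z$ or $(\bm u,\bm v)$. It is \emph{enabled} if the condition of the rule holds. Since the lists are append-only, an enabled firing stays enabled. \emph{Saturation} performs enabled firings in any order, each once, until none is left.

\begin{lemma}\label{lem:size}
At all times $|A^k_X|\le L^k$ for all $X$ and $k$. Saturation takes time $\tilde O(N^w)$.
\end{lemma}

\begin{proof}
Suppose the size bounds hold before some step. At that moment an Input rule has at most $N\le L^{m-1}$ enabled firings. A Project rule has at most $L^{j-d}$, because distinct tuples $\bm z$ have disjoint sets of extensions. A Join rule has at most $L^{i+d}$. So each rule that inserts at level $k$ has at most $L^{k-1}$ enabled firings. This count includes the past firings and the next one. There are at most $L$ rules, so the size bounds hold after the step. The same count shows that there are at most $L^M$ firings in total.

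For the running time, keep a queue of pending firings, starting with those of the Input rules. For each $A^j_Y$ and $Z\subseteq Y$, keep a balanced search tree that maps $\bm z$ to the sublist of its extensions and the length of that sublist. When a tuple $\bm y$ is appended, visit the rules that read its list and queue their newly enabled firings. For Project, check whether the sublist of $\bm y_Z$ has just reached length $L^d$. For Join, the pairs $(\bm y,\bm v)$ come from the first $L^d$ entries of one sublist of $A^j_Y$. The pairs $(\bm u,\bm y)$ come from one sublist of $A^i_X$, which is read only if $\bm y$ is among the first $L^d$ entries of its own sublist. Each append thus costs $O(L)$ lookups, plus constant time per new firing. The total is $O(L^{M+1}\log N)=\tilde O(N^w)$.
\end{proof}

\subsection{The polymatroid of a tuple}

From now on the lists are saturated. For a tuple $\bm u$ over $X$, let $\lev(\bm u)$ be the least $i$ with $\bm u\in A^i_X$, or $M+1$ if there is none. Put
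\[ P_X:=\bigcup_{i\le M}A^i_X=\{\bm u:\lev(\bm u)\le M\}. \]
By Lemma~\ref{lem:size}, $|P_X|=\tilde O(N^w)$. Let $J$ be the join of the supports of the factors $R_K$ with $K\in\Ef$. It is finite and contains every witness. For $\bm x\in J$, define
\[ h_{\bm x}(X):=\lev(\bm x_X)\qquad(X\subseteq\V). \]

\begin{lemma}\label{lem:levels}
For every $\bm x\in J$, the function $h=h_{\bm x}$ satisfies:
\begin{itemize}
\item[(i)] $h(K)\le m$ for $K\in\Ef$;
\item[(ii)] $h(Z)\le h(Y)+1$ for $Z\subseteq Y$;
\item[(iii)] $h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y)+3$ for all $X,Y$.
\end{itemize}
\end{lemma}

\begin{proof}
We may use a rule even if it was omitted because its target level exceeds $M$. The bound it would give holds anyway, since $h\le M+1$.

The Input rules give (i). Part (ii) is trivial if $h(Y)=M+1$, and otherwise follows from Project with $d=0$.

For (iii), put $i=h(X)$ and $j=h(Y)$. If $i=M+1$, then $h(X\cup Y)\le i$, and $h(X\cap Y)\le j+1$ by (ii). The case $j=M+1$ is symmetric. Otherwise $\bm x_X\in A^i_X$ and $\bm x_Y\in A^j_Y$. Let $e$ be the number of extensions of $\bm x_{X\cap Y}$ in $A^j_Y$. Since $1\le e\le L^j$, there is an integer $d$ with $0\le d\le j$ and $L^d\le e<L^{d+1}$. Project with parameter $d$ and Join with parameter $d+1$ give
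\[ h(X\cap Y)\le j-d+1,\qquad h(X\cup Y)\le i+d+2 . \]
Their sum is (iii).
\end{proof}

A concave term removes the additive errors. Let $\varphi(X):=2|X|(2n-|X|)$, and define
\[
g_{\bm x}(\emptyset):=0,\qquad g_{\bm x}(X):=\frac{h_{\bm x}(X)+\varphi(X)}{m+2n^2}\quad(X\neq\emptyset).
\]

\begin{lemma}\label{lem:poly}
For every $\bm x\in J$ we have $g_{\bm x}\in\ed\cap\Gamma_n$. Moreover, $g_{\bm x}(X)\le w$ implies $\bm x_X\in P_X$.
\end{lemma}

\begin{proof}
We have $0\le\varphi\le2n^2$, so (i) gives $g_{\bm x}\in\ed$. For $Z\subsetneq Y$ we have $\varphi(Y)-\varphi(Z)\ge2$, so $h_{\bm x}+\varphi$ is monotone by (ii). Inequality~\eqref{eq:submod} is an identity if one of $X,Y$ contains the other. Otherwise
\[
\varphi(X)+\varphi(Y)-\varphi(X\cup Y)-\varphi(X\cap Y)=4\,|X\setminus Y|\,|Y\setminus X|\ge4,
\]
so $h_{\bm x}+\varphi$ satisfies~\eqref{eq:submod} by (iii). Lowering the value at $\emptyset$ to $0$ preserves both properties. Hence $g_{\bm x}\in\Gamma_n$.

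If $X\ne\emptyset$ and $g_{\bm x}(X)\le w$, then the integer $h_{\bm x}(X)$ is at most $w(m+2n^2)$, and thus at most $M$. For $X=\emptyset$, parts (i) and (ii) give $h_{\bm x}(\emptyset)\le m+1\le M$.
\end{proof}

\subsection{\faqai{} over the Boolean semiring}

Say that $(T,\chi)$ \emph{holds} $\bm x$ if $\bm x_{\chi(t)}\in P_{\chi(t)}$ for every node $t$.

\begin{theorem}\label{thm:boolean}
Under the conventions of Section~\ref{sec:problem}, every \faqai{} query $Q$ over the Boolean semiring can be answered in time $\tilde O(N^{\smfw(Q)}+|Q|)$.
\end{theorem}

\begin{proof}
Saturate with $w=\smfw(Q)$, and let $\bm x\in J$. Since $g_{\bm x}\in\ed\cap\Gamma_n$, some $(T,\chi)\in\td$ has $g_{\bm x}(\chi(t))\le w$ for all $t$. By Lemma~\ref{lem:poly} it holds $\bm x$. For each $(T,\chi)\in\td$, apply Lemma~\ref{lem:eval} to the tables $P_{\chi(t)}$. Every witness is included at least once, so the disjunction of the results is $Q$.
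\end{proof}

\subsection{\faqai{} over an arbitrary semiring}

In a general semiring each witness must be included exactly once. We will partition the input tables and find a single decomposition for each resulting part of $J$. Relaxed polymatroids enter through the following observation.

\begin{lemma}\label{lem:max}
The pointwise maximum $g$ of a nonempty finite family of polymatroids that agree on all faces is a relaxed polymatroid.
\end{lemma}

\begin{proof}
Clearly $g$ is monotone and $g(\emptyset)=0$. Let $X\cap Y$ be a face, and pick a member $f$ of the family with $f(X\cup Y)=g(X\cup Y)$. Also $f(X\cap Y)=g(X\cap Y)$, since all members agree there. Hence
\[ g(X\cup Y)+g(X\cap Y)\le f(X)+f(Y)\le g(X)+g(Y).\qedhere \]
\end{proof}

\begin{theorem}\label{thm:main}
Under the conventions of Section~\ref{sec:problem}, every \faqai{} query $Q$ over any commutative semiring can be answered in time $\tilde O(N^{\ssmfw(Q)}+|Q|)$.
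\end{theorem}

\begin{proof}
Saturate with $w=\ssmfw(Q)$. A \emph{type} is a map $\tau$ from the faces to $\{0,\dots,M+1\}$. There are at most $(M+2)^{2^n}=\tilde O(1)$ types. They partition $J$ into the sets
\[ J_\tau:=\{\bm x\in J:\lev(\bm x_Z)=\tau(Z)\text{ for every face }Z\}. \]
Each face lies in an edge of $\Ef$, so $J_\tau$ is the join of the tables
\[ R^\tau_K:=\{\bm u: R_K(\bm u)\ne\bm 0\text{ and }\lev(\bm u_Z)=\tau(Z)\text{ for all }Z\subseteq K\}\qquad(K\in\Ef). \]
These tables can be computed in time $\tilde O(N)$ by lookups in the lists.

We claim that one decomposition holds all of $J_\tau$. Assume $J_\tau\neq\emptyset$. The polymatroids $g_{\bm x}$ with $\bm x\in J_\tau$ agree on all faces. By Lemmas~\ref{lem:poly} and~\ref{lem:max}, their maximum $g$ lies in $\ed\cap\Gamma_{n|\Ef}$. By~\eqref{eq:ssmfw}, some $(T,\chi)\in\td$ satisfies $g_{\bm x}(\chi(t))\le g(\chi(t))\le w$ for all nodes $t$ and all $\bm x\in J_\tau$. Lemma~\ref{lem:poly} now gives the claim.

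We find such a decomposition by counting. For each $(T,\chi)\in\td$, form the tables
\[ \{\bm u\in P_{\chi(t)}:\bm u_K\in R^\tau_K\text{ for all }K\in\Ef\text{ with }K\subseteq\chi(t)\}\qquad(t\in V(T)). \]
Every $K\in\Ef$ lies in a bag, so their join $W$ is exactly the set of tuples of $J_\tau$ that $(T,\chi)$ holds. Compute $|W|$ by Lemma~\ref{lem:eval}, and choose a decomposition for which it is largest. By the claim, this decomposition has $W=J_\tau$. Lemma~\ref{lem:eval} then computes $Q_{J_\tau}$ in time $\tilde O(N^w+|Q|)$.

Each witness lies in exactly one $J_\tau$. Therefore $Q=\bigoplus_\tau Q_{J_\tau}$, and summing over the $\tilde O(1)$ types completes the proof.
\end{proof}

\section{Conclusion}

Both submodular width bounds of~\cite{faqai} follow from one saturation procedure. The two widths differ only in how many tuples must share a decomposition. A single tuple gives a polymatroid, and the tuples of one type give a relaxed polymatroid. We have not tried to minimize the power of $\log N$.

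The proof of Theorem~\ref{thm:main} uses only the relaxed polymatroids that arise in Lemma~\ref{lem:max}. We do not know whether restricting~\eqref{eq:ssmfw} to these lowers the width of some query.

\appendix

\section{The Output Size in a General Semiring}\label{app:output}

This appendix is not used in the proofs. It shows that $|Q|$ cannot be replaced by the support size for a deterministic algorithm that works over every commutative semiring through $\oplus$, $\otimes$ and equality tests. Our algorithm and that of~\cite{faqai} are both of this kind.

The query $Q(x_1,x_2)=R(x_1)\otimes S(x_2)$ has width $1$. For a matrix $C\in\mathbb F_2^{N\times N}$, take the commutative $\mathbb F_2$-algebra with basis $1,r_1,\dots,r_N,s_1,\dots,s_N,e$. Set $r_is_j=C_{ij}e$, and let all other products of two non-unit basis elements be zero. This is associative, because every product of three non-unit basis elements vanishes. With $R(i)=r_i$ and $S(j)=s_j$, the support of $Q$ is the support of $C$.

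Consider an element computed from the inputs by a fixed sequence of operations. By induction, its $e$-coordinate is a linear form in $C$, and its other coordinates do not depend on $C$. Suppose that the run on $C=0$ makes fewer than $N^2$ equality tests. Then some $C\ne0$ annihilates the linear forms of all the tested differences, and the algorithm runs identically on it. So listing the support takes at least $N^2$ steps, even when the support is empty.

\end{document}
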